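# The cost of small instantiations of SMT problems modulo integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier showed that integer variables constrained by simple inequalities need only be instantiated by the set $B$ of their upper bounds and one extra constant. The procedure of Bradley, Manna and Sipma uses the lower bounds as well. We determine what this saving can cost in the length of ground refutations. Our refutations consist of clauses over linear terms, allow arbitrary new arithmetic conditions, and include resolution with theory lemmas. Up to an additive linear term, dropping $r$ instantiation terms multiplies the length by $O((|B|+1)^r)$. We construct problems with one variable per clause on which this bound is attained up to a polynomial factor. The loss cannot be avoided by a better choice of linear instances. For all $k\ge1$ and $\varepsilon>0$, there are problems of size $n$, with $k$ variables per clause, for which $O(n)$ instances suffice and a refutation of length $O(n^{k+1})$ exists, but every refutation using at most $n^{k+1-\varepsilon}$ instances has length $2^{n^{\Omega(1)}}$.

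## 1 Introduction

A common way to decide a quantified formula modulo a theory is to replace it by finitely many ground instances and pass these to an SMT solver. The total cost depends both on the number of instances and on the difficulty of the ground problem. Instantiation schemes are usually compared on the first count only.

For arrays with integer indices, Bradley, Manna and Sipma [3] instantiate the index variables by all the terms that bound them from above or from below. On a problem of size $n$ with $k$ variables per clause, this gives $O(n^{k+1})$ instances. Echenim and Peltier [5] proved that the set $B$ of upper bounds is enough, together with a constant denoting a large integer. When $|B|$ and $k$ are bounded, their scheme produces only $O(n)$ instances. They also observed that lower bounds can be used instead if there are fewer of them. The approach was extended to nested theories in [6]. Horbach, Voigt and Weidenbach [9] refined it by computing the relevant terms, and choosing a direction, for each variable separately.

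A smaller grounding need not be easier to solve, as noted for instance in [14]. The question can be made precise with the proof systems of Robere, Kolokolova and Ganesh [12], which model DPLL(T) solvers by resolution with theory lemmas. Exponential lower bounds are known for particular ground problems when lemmas may contain only input atoms [8]. To our knowledge, no bound has been proved on the effect of the above refinements on refutation length.

We show that this effect is exponential in the worst case. Each term dropped by the scheme of [5] can multiply the length by $|B|+1$, and essentially by no more. We then give a trade-off that applies to every method of instantiation by linear terms, including those of [5, 9] and lazy methods such as [7]. Even on problems for which $O(n)$ instances suffice, using at most $n^{k+1-\varepsilon}$ instances can turn a polynomial refutation into an exponential one. The lower bounds are unconditional. They concern refutations made of clauses, which may introduce arbitrary new linear terms and arithmetic conditions.

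The proofs combine two tools from proof complexity. The first is the coloured polynomial local search principle of Krajíček, Skelley and Thapen [10], for which Thapen [13] proved a trade-off between length and width. We need a variant in which width counts blocks of variables, as in [2], and almost all blocks must be mentioned. The second is the random restriction method for relativized formulas [4, 1]. The link with instantiation is that dropping a term relativizes the atoms in which it occurs: they are replaced by several copies, and arithmetic decides which copy matters.

Section 2 fixes the notation. Section 3 defines refutations and proves the general upper bound. Section 4 studies a family of propositional formulas, and Section 5 turns them into problems over the integers. The lower bounds are proved in Section 6 and applied in Section 7.

## 2 Preliminaries

We write $[N]$ for $\{1,\dots,N\}$. We use the $\mathbb Z$-clauses of [5], with uninterpreted predicates on the integers as the only non-arithmetic symbols. Arrays are considered in Section 7.

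A *ground term* is an integer plus a linear combination, with integer coefficients, of uninterpreted integer constants. Terms with the same coefficients are identified. A term *contains* a constant if the coefficient of that constant is nonzero. For ground terms, $s<t$ abbreviates $\neg(t\le s)$.

A *free atom* is an uninterpreted predicate, possibly of arity $0$, applied to variables or ground terms. A *$\mathbb Z$-interpretation* maps constants to integers and predicates to relations on $\mathbb Z$. Consequence with respect to these interpretations is called *$\mathbb Z$-consequence*.

**Definition 1.** A *problem* is a finite set $S$ of expressions $\Lambda\,\|\,\Gamma\to\Delta$, where:

- $\Gamma$ and $\Delta$ are sequences of free atoms whose arguments are variables;
- each member of $\Lambda$ is a ground arithmetic literal or has one of the forms $x\le y$, $x\le t$, $t\le x$, with $x,y$ variables and $t$ ground.

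Such an expression denotes the universally quantified clause $\bigwedge\Lambda\wedge\bigwedge\Gamma\Rightarrow\bigvee\Delta$. The terms $t$ in the atoms $x\le t$ form the set $B^+$ of *upper bounds* of $S$, and those in the atoms $t\le x$ form the set $B^-$ of *lower bounds*. The *size* of $S$ is its number of symbol occurrences.

We reserve two constants $\chi^+$ and $\chi^-$, which occur in no problem. A *$\chi$-axiom* is a unit clause $t<\chi^+$ or $\chi^-<t$, where the ground term $t$ contains neither constant.

**Definition 2.** For a set $T$ of ground terms, $S[T]$ is the set of all instances of clauses of $S$ by terms of $T$. The *upper*, *lower* and *two-sided instantiations* of $S$ are respectively
$$S[B^+\cup\{\chi^+\}],\qquad S[B^-\cup\{\chi^-\}],\qquad S[B^+\cup B^-].$$

The first two are the schemes of [5], and the third uses the index set of [3].

**Example 3.** Consider the clauses
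$$l\le x,\ x\le u\ \|\to A(x)\qquad\text{and}\qquad u<l,\ l\le x\ \|\to A(x).$$
The two-sided instantiation entails the unit clause $A(l)$. The upper instantiation, with the $\chi$-axioms, entails $A(u)\vee A(\chi^+)$, but entails neither disjunct. Our constructions force a refutation to keep track of many such disjunctions at once.

## 3 Refutations of instantiated problems

An *arithmetic condition* is any quantifier-free ground formula of linear arithmetic. A *ground clause* is a disjunction of ground free atoms, negated ground free atoms and arithmetic conditions.

**Definition 4.** Let $J$ be a set of ground instances of clauses of $S$. A *refutation* of $J$ is a sequence $\Pi$ of ground clauses that ends with the empty clause $\square$, and in which every clause is

1. a member of $J$, or
2. a $\chi$-axiom, or
3. a $\mathbb Z$-consequence of at most two earlier clauses.

We also call $\Pi$ a refutation of $S$. Its *length* $|\Pi|$ is its number of clauses, and the instances it *uses* are the clauses justified by rule 1. It is *plain* if it consists only of instances, unit clauses $t\le t$, and resolvents of earlier clauses.

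Refutations are sound, since a model of $S$ satisfies any finite set of $\chi$-axioms once the values of $\chi^\pm$ are changed. Rule 3 covers resolution, weakening and, when there is no premise, all theory lemmas. The system therefore contains the systems $\mathrm{Res}(T)$ and $\mathrm{Res}^*(T)$ of [12] over our signature.

Our lower bounds hold for all refutations, and the polynomial refutations we compare them with are plain. We first bound the cost of passing to the upper instantiation, by applying the rounding argument of [3, 5] to a whole refutation.

**Theorem 5.** *Let $S$ be a problem of size $n$, let $B=B^+$ and $B'=B\cup\{\chi^+\}$. Let $\Pi$ be a refutation of $S$, and let $X$ be the set of terms outside $B'$ that are substituted for variables or are arguments of free atoms in $\Pi$. Then $S[B']$ has a refutation of length $O\big(|\Pi|\,(|B|+1)^{|X|}+n\big)$.*

*Proof.* Let $\Xi$ be the conjunction of the axioms $t<\chi^+$ for $t\in B^+\cup B^-$. Given an interpretation $I\models\Xi$ and an integer $v$, let $\mathrm{up}(v)$ be the least value $I(b)\ge v$ with $b\in B$, or $I(\chi^+)$ if there is none. The function $\mathrm{up}$ is monotone and fixes the values of the terms in $B'$. It also preserves the conditions $v\le I(t)$ for $t\in B^+$ and $I(t)\le v$ for $t\in B^-$. Hence it maps solutions of any arithmetic part $\Lambda$ in $S$ to solutions of $\Lambda$.

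Consider a map $\theta:X\to B'$, extended by the identity on $B'$. Let $H_\theta$ be the arithmetic condition stating that $\Xi$ holds and that $\mathrm{up}(t)=\theta(t)$ for all $t\in X$. For a clause $C$ of $\Pi$, obtain $C^\theta$ by applying $\theta$ to the arguments of its free atoms and adding the disjunct $\neg H_\theta$.

Suppose $I\models H_\theta$. Let $I'$ agree with $I$ on constants, and put $P^{I'}(\bar v)=P^I(\mathrm{up}(\bar v))$ for every predicate $P$. Then $I\models C^\theta$ if and only if $I'\models C$. Thus the translation preserves applications of rule 3. If $C$ is a $\chi$-axiom, then $C^\theta$ follows from $C$. If $C$ is an instance $D\sigma$, then $C^\theta$ follows from the instance $D(\theta\circ\sigma)\in S[B']$, because $\mathrm{up}$ preserves solutions of the arithmetic part of $D$.

We therefore derive each clause $\neg H_\theta$ in at most $2|\Pi|$ lines. Every model of $\Xi$ satisfies some $H_\theta$. Conjoining the conditions $\neg H_\theta$ and the $O(n)$ axioms of $\Xi$, one at a time, yields $\square$. ∎

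## 4 Token formulas

The formulas of this section describe $N$ cells, each initially holding its own token. At every step, each cell receives a copy of the contents of some cell. The formula asserts, falsely, that cell $1$ ends up empty.

**Definition 6.** Let $N\ge3$, $h\ge1$ and $L=2Nh$. The variable $e_{a,d,c}$ means that cell $d$ is copied to cell $c$ at step $a$, and $p_{i,a,c}$ means that token $i$ is in cell $c$ at time $a$. The formula $F=F(N,h)$ consists of the following clauses, for $i,c,d\in[N]$ and $a\in[L]$:
$$
\begin{array}{ll}
(\mathrm F1) & \to e_{a,1,c},\dots,e_{a,N,c}\\
(\mathrm F2) & \to p_{i,0,i}\\
(\mathrm F3) & e_{a,d,c},\ p_{i,a-1,d}\to p_{i,a,c}\\
(\mathrm F4) & p_{i,L,1}\to
\end{array}
$$

**Lemma 7.** *$F$ has a resolution refutation of length $O(N^3L)$.*

*Proof.* By induction on $a$, we derive for every $c$ a subclause $D_{a,c}$ of $\bigvee_i p_{i,a,c}$. For $a=0$ we use (F2). For $a\ge1$ and each $d$, at most $N$ resolutions with (F3) turn $D_{a-1,d}$ into a subclause of $\neg e_{a,d,c}\vee\bigvee_i p_{i,a,c}$. Resolving these clauses with (F1) gives $D_{a,c}$, in $O(N^2)$ steps altogether. Finally, $D_{L,1}$ and (F4) yield $\square$. ∎

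**Definition 8.** A propositional clause *mentions* token $i$ if it contains a variable $p_{i,a,c}$, and it mentions step $a$ if it contains a variable $e_{a,d,c}$. It is *wide* if it is not a tautology and mentions at least $N-1$ tokens. We count the constant $\top$ as a tautological clause.

The next lemma is an analogue of Thapen's trade-off [13] for this measure of width. The second half of its proof is an adversary argument in the style of [11].

**Lemma 9.** *Consider a sequence of fewer than $2^h$ clauses that ends with $\square$, and in which every clause belongs to $F$ or is a consequence of at most two earlier clauses. Then some clause of the sequence is wide.*

*Proof.* Split the steps into $h$ rounds of $2N$ steps. In each round, choose one *free* step uniformly at random. For every other step $a$, choose a uniformly random permutation $f_a$ of $[N]$, and make $e_{a,d,c}$ true exactly when $f_a(d)=c$. All these choices are independent.

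A literal on a non-free step is true with probability at least $1/N$. Suppose that a clause mentions $b\ge1$ steps of some round. The probability that it mentions the free step, and has no true literal on the other steps of that round, is at most
$$\frac{b}{2N}\Big(1-\frac1N\Big)^{b-1}\le\frac12 .$$
Indeed, twice the left-hand side is the probability of exactly one success in $b$ trials with success probability $1/N$. The rounds are independent and there are fewer than $2^h$ clauses. We can therefore fix the choices so that

$(\ast)$ every clause of the sequence is satisfied by the fixed permutations or fails to mention some free step.

A *configuration* consists of:

- a set $H$ of steps containing all non-free steps, with a permutation $f_a$ for each $a\in H$, equal to the fixed one if $a$ is not free;
- a set $Q$ of tokens, with a path $c_i:\{0,\dots,L\}\to[N]$ for each $i\in Q$.

We require that $c_i(0)=i$, that $c_i(L)\ne1$, that $c_i(a)=f_a(c_i(a-1))$ for $a\in H$, and that distinct paths never occupy the same cell at the same time.

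A configuration defines a partial assignment. For $a\in H$, the variable $e_{a,d,c}$ is true exactly when $f_a(d)=c$. For $i\in Q$, the variable $p_{i,a,c}$ is true exactly when $c_i(a)=c$. This assignment falsifies no clause of $F$. Removing tokens or free steps from a configuration leaves a configuration. We also have two extension properties.

*Any step $a\notin H$ can be added.* The map $c_i(a-1)\mapsto c_i(a)$, for $i\in Q$, is a partial injection, so it extends to a permutation.

*If $H\ne[L]$ and $|Q|\le N-2$, any token $i\notin Q$ can be added.* Start from $c_i(0)=i$. At a step $a\in H$, follow $f_a$; this creates no collision, since $f_a$ is injective. At a step outside $H$, choose an unoccupied cell. At the last step $a_0$ outside $H$, also avoid the cell that $f_L\circ\dots\circ f_{a_0+1}$ sends to $1$. At most $N-1$ cells are ever excluded.

Now assume that no clause is wide. Let $C$ be the first clause falsified by some configuration; it exists because $\square$ is such a clause. Remove from this configuration the tokens and free steps that $C$ does not mention. It still falsifies $C$. We have $H\neq[L]$ by $(\ast)$, and $|Q|\le N-2$ because $C$ is not wide.

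The clause $C$ is neither in $F$ nor a tautology, so it follows from earlier clauses $C_1,C_2$, possibly equal. The partial assignment falsifies neither of them, and no total extension of it satisfies both. It must therefore reduce them to complementary unit clauses. By the extension properties, some larger configuration assigns the variable of these unit clauses. That configuration falsifies $C_1$ or $C_2$, contradicting the choice of $C$. ∎

## 5 Properties of refutations of paged problems

We now give the variables of each token integer arguments. The constants $u_1,\dots,u_m$ cut $\mathbb Z$ into $q=m+1$ *pages*. As in Example 3, the clauses for a token are imposed from a *pointer* up to the end of the page containing it. Each of the $k$ arguments has $R$ possible pointers, among which propositional atoms $z_{g,r}$ select.

**Definition 10.** Let $N\ge3$ and $m,k,R\ge1$. Put $q=m+1$, $h=N\lceil\log_2q\rceil$ and $F=F(N,h)$. The *pointers* are integer constants $l_{i,g,r}$, and $\bar x$ stands for $x_1,\dots,x_k$. The problem $S(N,m,k,R)$ contains the following clauses, for $i\in[N]$, $g\in[k]$, $r\in[R]$ and $j\in[q]$:
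$$
\begin{array}{ll}
(\mathrm S1) & \to z_{g,1},\dots,z_{g,R}\\
(\mathrm S2) & u_{j-1}<l_{i,g,r},\ \ l_{i,g,r}\le x,\ \ x\le u_j\ \ \|\ \ z_{g,r}\to A_{i,g}(x)\\
(\mathrm S3) & A_{i,1}(x_1),\dots,A_{i,k}(x_k)\to W_{i,0}(\bar x)\\
(\mathrm S4) & W_{i,r-1}(\bar x)\to W_{i,r}(\bar x)
\end{array}
$$
In (S2), the literals that would contain $u_0$ or $u_q$ are omitted. The problem also contains:

- (S5) the clauses (F1);
- (S6) every clause (F2)–(F4) for token $i$, with each $p_{i,a,c}$ replaced by $P_{i,a,c}(\bar x)$ and with $W_{i,R}(\bar x)$ added to the antecedent.

The upper bounds are $u_1,\dots,u_m$, and the lower bounds are the pointers. Every clause has at most $k$ variables. Throughout, $k$ is fixed and implicit constants may depend on it. The size of the problem is then
$$n=\Theta(qNR+N^5\log q).$$

**Lemma 11.** *The two-sided instantiation of $S(N,m,k,R)$ has a plain refutation of length $O(R^kn)$.*

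*Proof.* Let $l=l_{i,g,r}$. Substituting $l$ for $x$ in (S2) and resolving with $l\le l$ gives, for each $j\in[q]$,
$$l\le u_{j-1}\ \vee\ \neg(l\le u_j)\ \vee\ \neg z_{g,r}\ \vee\ A_{i,g}(l),$$
with the same omissions as in (S2). These $q$ clauses resolve in a chain to $\neg z_{g,r}\vee A_{i,g}(l)$.

Fix $\rho\in[R]^k$, and put $Z_\rho=\bigvee_g\neg z_{g,\rho_g}$ and $\bar l_i=(l_{i,1,\rho_1},\dots,l_{i,k,\rho_k})$. From (S3) and (S4) we derive $Z_\rho\vee W_{i,R}(\bar l_i)$ for every $i$. With (S5) and (S6), this gives a copy of $F$ on the atoms $P_{i,a,c}(\bar l_i)$, in which (F2)–(F4) carry the additional disjunct $Z_\rho$. Lemma 7 then yields $Z_\rho$. This takes $O(n)$ steps for each $\rho$.

Finally, we resolve the clauses $Z_\rho$ with (S1), one coordinate at a time, and obtain $\square$ in $O(R^k)$ steps. ∎

### A random restriction.

For the rest of this section, fix a refutation $\Pi$ of $S(N,m,k,R)$, an index $r_0\in[R]$ and a vector $\rho\in[R]^k$. Let
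$$T_i=\{\bar t\mid \Pi\text{ uses the instance }W_{i,r_0-1}(\bar t)\to W_{i,r_0}(\bar t)\}.$$
The pointers $l_{i,g,\rho_g}$ are *selected*. A term is *local* (for $\rho$) if it contains no constants other than the $u_j$ and the selected pointers.

When the $u_j$ have increasing values, the *page* $\mathrm{pg}(v)$ of an integer $v$ is the least $j$ such that $v\le u_j$, or $q$ if there is none. For a map $\pi:[N]\times[k]\to[q]$, we write $\pi_i=(\pi(i,1),\dots,\pi(i,k))$.

**Lemma 12.** *There are valuations $\nu_\pi$ of the integer constants, one for each $\pi$, with the following properties.*

1. *The values of $u_1,\dots,u_m$ are strictly increasing and independent of $\pi$, and the value of $l_{i,g,\rho_g}$ has page $\pi(i,g)$.*
2. *The $\chi$-axioms of $\Pi$ hold.*
3. *Distinct terms occurring as arguments of free atoms in $\Pi$ have distinct values.*
4. *For such a term $t$, the page $\mathrm{pg}_\pi(t)$ of $\nu_\pi(t)$ depends only on those $\pi(i,g)$ for which $t$ contains $l_{i,g,\rho_g}$. If $t$ is not local, this page does not depend on $\pi$.*

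*Proof.* A nonempty open cone contains arbitrarily large cubes. It therefore contains an integer point outside any given finite union of affine hyperplanes. We use this fact twice. Let $G$ be the finite set of terms that are arguments of free atoms or sides of $\chi$-axioms in $\Pi$.

First take unknowns $U_j$ for $j\in[m]$ and $Y_{i,g,j}$ for $j\in[q]$. The inequalities $U_{j-1}<Y_{i,g,j}<U_j$, with $U_0$ and $U_q$ omitted, define a nonempty open cone. Put $\nu_\pi(u_j)=U_j$ and $\nu_\pi(l_{i,g,\rho_g})=Y_{i,g,\pi(i,g)}$. If $t,t'\in G$ are distinct and $t-t'$ is local, the equation $\nu_\pi(t-t')=0$ has no solution or defines a hyperplane. Choose an integer point of the cone that avoids these hyperplanes for all $\pi$.

Next consider the other constants. Call the *outer part* of a term its linear part in these constants. Choose integer values for them such that:

- every nonzero outer part of a term $t$ or $t-t'$, with $t,t'\in G$, has a nonzero value;
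- $\chi^+$ is above, and $\chi^-$ is below, the outer part of every term of $G$ containing neither of them.

This is possible because the second requirement defines a nonempty open cone. Multiply these values by a large positive integer and use them in every $\nu_\pi$. Each nonzero outer part then dominates the rest of its term and all the $U_j$, for all of the finitely many $\pi$. This gives property 2 and completes property 3. A non-local term has page $1$ or $q$, according to the sign of its outer part, which gives property 4. ∎

Let $\omega:[N]\times[q]^k\to\{\text{true},\text{false}\}$, and let $\beta$ be an assignment to the variables of $F$. We extend $\nu_\pi$ to a $\mathbb Z$-interpretation as follows, applying $\mathrm{pg}$ to tuples componentwise.

- $z_{g,r}$ holds exactly when $r=\rho_g$, and $e_{a,d,c}$ has the value given by $\beta$.
- $A_{i,g}(v)$ holds exactly when $\mathrm{pg}(v)=\pi(i,g)$.
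- $W_{i,r}(\bar v)$ holds exactly when $\mathrm{pg}(\bar v)=\pi_i$, and either $r<r_0$ or $\bar v\in\nu_\pi(T_i)$.
- $P_{i,a,c}(\bar v)$ is false if $\bar v\notin\nu_\pi(T_i)$. Otherwise, its value is $\beta(p_{i,a,c})$ if $\mathrm{pg}(\bar v)=\pi_i$, and $\omega(i,\mathrm{pg}(\bar v))$ if not.
- All other predicates are false.

For fixed $\pi$ and $\omega$, each disjunct of a clause $C$ of $\Pi$, viewed as a function of $\beta$, is a constant or a literal over the variables of $F$. We write $C|_{\pi,\omega}$ for the resulting propositional clause. It is $\top$ if one of the constants is true. From now on, $\pi$ and $\omega$ are chosen uniformly and independently.

**Lemma 13.** *Let $\eta\ge q^{-N}$. If, for every clause $C$ of $\Pi$, the clause $C|_{\pi,\omega}$ is wide with probability at most $\eta$, then $|\Pi|\ge1/\eta$.*

*Proof.* We check that the restricted sequence is a derivation from $F$ of the kind considered in Lemma 9. Every $\beta$ defines a $\mathbb Z$-interpretation, so $\mathbb Z$-consequences become propositional consequences. The $\chi$-axioms and the instances of (S1) and (S3) become $\top$.

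If the premises of an instance of (S2) hold, then its pointer is selected, and both the pointer and the value of $x$ have page $j$. Thus $j=\pi(i,g)$ and the conclusion holds. An instance of (S4) with $r\ne r_0$ holds because its two predicates have the same interpretation. An instance with $r=r_0$ that is used by $\Pi$ holds by the definition of $T_i$. All these instances become $\top$ as well.

The clauses (S5) are unchanged. An instance of (S6) becomes $\top$ if its atom $W_{i,R}(\bar t)$ is false, and becomes the corresponding clause of $F$ otherwise.

If $|\Pi|<1/\eta$, then for some $\pi,\omega$ no restricted clause is wide. Since $1/\eta\le q^N\le2^h$, this contradicts Lemma 9. ∎

It remains to estimate the probability of being wide. For a clause $C$ of $\Pi$, put
$$M_i=\{\bar t\in T_i\mid\text{some atom }P_{i,a,c}(\bar t)\text{ occurs in }C\},\qquad V_i(\pi)=\{\mathrm{pg}_\pi(\bar t)\mid\bar t\in M_i\}.$$
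Let $E_i$ be the event that $\pi_i\in V_i(\pi)$ and that $\omega$ falsifies all the literals of $C$ on atoms $P_{i,a,c}(\bar t)$ with $\bar t\in M_i$ and $\mathrm{pg}_\pi(\bar t)\neq\pi_i$.

**Lemma 14.** *If $C|_{\pi,\omega}$ is wide, then at least $N-1$ of the events $E_i$ occur. Given $\pi$, these events are independent, and*
$$\Pr[E_i\mid\pi]\ \le\ \mathbf 1[\pi_i\in V_i(\pi)]\cdot2^{1-|V_i(\pi)|}.$$

*Proof.* By Lemma 12(3), an atom $P_{i,a,c}(\bar t)$ of $C$ with $\bar t\notin T_i$ is constantly false. Hence, if $C|_{\pi,\omega}$ differs from $\top$ and mentions token $i$, then $E_i$ occurs. Given $\pi$, the event $E_i$ depends only on the bits $\omega(i,\cdot)$. It allows at most one value of $\omega(i,y)$ for each $y\in V_i(\pi)\setminus\{\pi_i\}$. ∎

## 6 Lower bounds for instantiation schemes

Both lower bounds use the inequality
$$b\,2^{1-b}\le1\qquad\text{for all integers }b\ge0.\tag{1}$$
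Informally, a clause that refers to few pages for a token is likely to miss the relevant page, and a clause that refers to many is likely to be satisfied.

### The number of terms.

When $k=R=1$, we write $l_i$ for $l_{i,1,1}$.

**Theorem 15.** *Let $N\ge3$, $m\ge1$ and $0\le s\le N$. The problem $S=S(N,m,1,1)$ has at most one variable per clause, $m$ upper bounds, $N$ lower bounds and size $n=O(mN+N^5\log(m+1))$. Moreover:*

1. *If a refutation of $S$ substitutes for variables at most $s$ distinct terms that contain a pointer, then its length is at least $(m+1)^{N-s-1}/N$.*
2. *The set $S[B^+\cup\{\chi^+,l_1,\dots,l_s\}]$ has a refutation of length $O\big(n\,(m+1)^{N-s}\big)$.*

*In particular, the two-sided instantiation has a plain refutation of length $O(n)$, while every refutation of the upper instantiation has length at least $(m+1)^{N-1}/N$.*

*Proof.* (1) We apply Section 5 with the only possible $r_0$ and $\rho$. Let $X$ be the set of terms in $\bigcup_iT_i$ that contain a pointer, so that $|X|\le s$. By Lemma 12(4), the pages of the other terms do not depend on $\pi$. Thus, for a fixed clause $C$, the set $V_i(\pi)$ is determined by the restriction $\alpha\in[q]^X$ of $\mathrm{pg}_\pi$ to $X$. We denote by $V_i^\alpha$ the set determined by $\alpha$.

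Let $Q$ be a set of $N-1$ tokens. We use Lemma 14, and bound the term for the actual $\alpha$ by the sum over all $\alpha$. Since the $\pi_i$ are independent and uniform in $[q]$, inequality (1) gives
$$
\Pr\Big[\bigcap_{i\in Q}E_i\Big]\le\sum_{\alpha}\mathbb E_\pi\prod_{i\in Q}\mathbf 1[\pi_i\in V_i^\alpha]\,2^{1-|V_i^\alpha|}
=\sum_\alpha\prod_{i\in Q}\frac{|V_i^\alpha|\,2^{1-|V_i^\alpha|}}{q}\le q^{s-(N-1)}.
$$
There are $N$ choices of $Q$. Lemma 13, with $\eta=Nq^{s+1-N}$, gives the result.

(2) Fix a page $j_i\in[q]$ for every $i>s$. Follow the proof of Lemma 11, but for $i>s$ use only the clause (S2) with $j=j_i$. For that token, substitute $u_{j_i}$ for the variable, or $\chi^+$ if $j_i=q$. The condition $u_{j_i}\le u_{j_i}$ is valid, and $l_i\le\chi^+$ follows from a $\chi$-axiom. In $O(n)$ steps we obtain
$$\bigvee_{i>s}\big(l_i\le u_{j_i-1}\vee\neg(l_i\le u_{j_i})\big),$$
with the usual omissions. These $q^{N-s}$ clauses resolve to $\square$ in $O(q^{N-s})$ steps, eliminating one index $i$ at a time.

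The last statement follows from Lemma 11 and from part 1 with $s=0$. ∎

Thus the factor $(|B|+1)^{|X|}$ in Theorem 5 is optimal up to a polynomial in $n$, for every number $|B|\ge1$ of upper bounds. The loss is already exponential with a single upper bound, when each clause has at most two instances.

### The number of instances.

On the problems of Theorem 15, a method that chooses its terms separately for each variable could find the short refutation with few instances. Taking $R$ large removes this possibility.

**Lemma 16.** *Let $K\ge2$, $N=kK+1$ and $m=6k+5$. Every refutation of $S(N,m,k,R)$ that uses fewer than $R^{k+1}$ instances has length at least $2^K/k$.*

*Proof.* The instances of (S4) for different pairs $(i,r)$ are distinct. We can therefore choose $r_0$ such that $\sum_i|T_i|<R^k$.

Say that a tuple $\bar t$ *follows* $\rho\in[R]^k$ if, for every $g$, the term $t_g$ is local for $\rho$ and contains some pointer $l_{i',g,\rho_g}$. If $\bar t$ follows both $\rho$ and $\rho'$, then this pointer is also selected by $\rho'$, so $\rho_g=\rho'_g$ for all $g$. Hence a tuple follows at most one vector. We fix a vector $\rho$ that no tuple of $\bigcup_iT_i$ follows.

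By Lemma 12(4), every $\bar t\in T_i$ then has a coordinate $g$ such that $\mathrm{pg}_\pi(t_g)$ does not depend on $\pi(1,g),\dots,\pi(N,g)$. Fix one such coordinate and call it the *blind coordinate* of $\bar t$. For a clause $C$ of the refutation, put
$$V_{i,g}(\pi)=\{\mathrm{pg}_\pi(t_g)\mid\bar t\in M_i\text{ has blind coordinate }g\}.$$
This set does not depend on $\pi(\cdot,g)$, and $|V_{i,g}(\pi)|\le|V_i(\pi)|$. Let $E_{i,g}$ be the event that $E_i$ occurs and $\pi(i,g)\in V_{i,g}(\pi)$. If $E_i$ occurs, some $\bar t\in M_i$ has page vector $\pi_i$, and so $E_{i,g}$ occurs for the blind coordinate $g$ of that tuple.

Fix $g$ and a set $Q$ of $K$ tokens. By Lemma 14,
$$\Pr\Big[\bigcap_{i\in Q}E_{i,g}\ \Big|\ \pi\Big]\le\prod_{i\in Q}\mathbf 1[\pi(i,g)\in V_{i,g}(\pi)]\,2^{1-|V_{i,g}(\pi)|}.$$
Fix $\pi$ outside coordinate $g$, which fixes the sets $V_{i,g}(\pi)$, and average over $\pi(\cdot,g)$. By (1), the result is at most $q^{-K}$.

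If $C|_{\pi,\omega}$ is wide, then at least $kK$ events $E_i$ occur. For some $g$, at least $K$ events $E_{i,g}$ then occur. Since $q=6(k+1)$ and $N\le(k+1)K$, this has probability at most
$$k\binom NKq^{-K}\le k\Big(\frac{\mathrm e\,(k+1)}{q}\Big)^K\le k\,2^{-K}.$$
We conclude by Lemma 13 with $\eta=k2^{-K}$. ∎

**Theorem 17.** *For all $k\ge1$ and $\varepsilon>0$, there are $\delta>0$ and problems $S$ of arbitrarily large size $n$, with at most $k$ variables per clause and $6k+5$ upper bounds, such that:*

1. *the upper instantiation of $S$ has $O(n)$ clauses and is refutable;*
2. *the two-sided instantiation of $S$ has a plain refutation of length $O(n^{k+1})$;*
3. *every refutation of $S$ that uses at most $n^{k+1-\varepsilon}$ instances, by any linear ground terms, has length at least $2^{n^\delta}$.*

*Proof.* Choose an integer $\gamma\ge4$ such that $(k+1)/(\gamma+1)<\varepsilon$. Take the problems of Lemma 16 with $R=N^\gamma$. Their size is $n=\Theta(N^{\gamma+1})$.

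Part 2 is Lemma 11. The upper instantiation contains at most $q^k=O(1)$ instances of each clause, and it is refutable by part 2 and Theorem 5. This proves part 1.

For large $N$ we have $R^{k+1}=\Theta(n^{(k+1)\gamma/(\gamma+1)})>n^{k+1-\varepsilon}$. Also $2^K/k\ge2^{n^\delta}$ for $\delta=1/(\gamma+2)$ and large $N$. Part 3 follows from Lemma 16. ∎

### Summary.

For refutations in the sense of Definition 4:

1. Each term dropped in passing to the upper instantiation costs a factor $|B|+1$ in the worst case, up to a polynomial overall (Theorems 5 and 15).
2. The exponent in the $O(n^{k+1})$ bound for the two-sided instantiation cannot be lowered by any method that preserves polynomial-length refutations. This holds even on problems with a bounded number of upper bounds, where completeness requires only $O(n)$ instances (Theorem 17).

## 7 Applications

### Choosing the direction.

It is suggested in [5] to choose between upper and lower bounds according to the problem. Both choices can be bad for the same problem.

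**Corollary 18.** *For every $N\ge3$, there is a problem of size $n=O(N^5)$, with at most one variable per clause, whose two-sided instantiation has a plain refutation of length $O(n)$, and whose upper and lower instantiations both require length at least $2^{N-1}/N$.*

*Proof.* Let $S=S(N,1,1,1)$. Obtain $S'$ from $S$ by renaming all uninterpreted symbols and reversing all inequalities. Add a new propositional atom $w$ to every succedent of $S$ and to every antecedent of $S'$, and take the union. By Lemma 11 and its mirror image, the two-sided instantiation yields $w$ and $\neg w$ in $O(n)$ steps.

Consider a refutation of the upper instantiation, and set $w$ to false. The instances coming from $S'$ become valid, so we obtain a refutation of $S$ of the same length. No upper bound of the union contains a pointer of $S$. Theorem 15 therefore applies with $s=0$. The lower instantiation is treated symmetrically: negating the integers and $w$ exchanges the two halves, and exchanges $\chi^+$ with $\chi^-$. ∎

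Choosing a direction for each variable, as in [9], does not escape Theorem 17, which makes no assumption on how the instances are selected. On its problems, upper bounds give $O(1)$ terms per variable and lower bounds give at least $R$ per argument position. The economical choice thus produces $O(n)$ instances and forces length $2^{n^\delta}$. The theorem also covers lazy instantiation by linear terms, since it counts only the instances that the refutation uses.

### Arrays with integer indices.

When $k=1$, replace every unary atom $P(x)$ by $\mathtt{select}(a_P,x)\simeq e$ and every propositional atom $w$ by $c_w\simeq e$, where $a_P$, $c_w$ and $e$ are new constants. Together with the array axioms, this gives an $\mathcal A_{\mathbb Z}$-inequality problem in the sense of [5]. The translated clauses contain no $\mathtt{store}$ and belong to the array property fragment of [3].

Every interpretation of the predicates gives a model of the theory of arrays, with two element values, in which corresponding atoms have the same truth values. Hence Theorem 15, Theorem 17 for $k=1$ and Corollary 18 hold for these array problems, for refutations whose non-arithmetic atoms have the forms $\mathtt{select}(a_P,t)\simeq e$ and $c_w\simeq e$.

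### Conditional terms.

The restriction to linear terms is necessary. The function $\mathrm{up}$ from the proof of Theorem 5 can be written with if-then-else. Allowing it in refutations removes the exponential loss without adding any instance.

**Proposition 19.** *Let $S$ be a problem of size $n$ with at most $k$ variables per clause, and let $\Pi$ be a refutation of $S$. If terms $\mathrm{up}(t)$ are also allowed as arguments of free atoms, then the upper instantiation of $S$ has a refutation of length $O\big(|\Pi|\,(|B^+|+1)^k+n\big)$.*

*Proof.* We use the notation of the proof of Theorem 5. Obtain $C^\uparrow$ from $C$ by replacing each argument $t$ of a free atom with $\mathrm{up}(t)$ and adding the disjunct $\neg\Xi$. As before, this preserves rule 3, and the translation of a $\chi$-axiom follows from that axiom.

Let $C=D\sigma$ be an instance. For each map $\theta$ from the at most $k$ terms in the range of $\sigma$ to $B'$, define $H_\theta$ with respect to these terms only. The instance $D(\theta\circ\sigma)$ entails $\neg H_\theta\vee C^\uparrow$. Combining these clauses one at a time gives $(\bigwedge_\theta\neg H_\theta)\vee C^\uparrow$. This entails $C^\uparrow$, because $\Xi$ implies some $H_\theta$.

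The translated sequence ends with $\neg\Xi$, which the $\chi$-axioms refute in $O(n)$ steps. ∎

## 8 Discussion

The number of instances needed for completeness can be far below the number needed for a short refutation. With $k$ variables per clause and a bounded number of upper bounds, the first is linear by [5], while the second can be $n^{k+1-\varepsilon}$. Further reductions of the set of linear instances therefore cannot come with a general guarantee that short refutations survive.

These are worst-case results on constructed problems, and they do not show that one-sided instantiation is slower on typical verification conditions. They also depend on the proof system. They do not cover solvers that name compound non-arithmetic formulas, break symmetries or introduce conditional terms. Conversely, the upper bounds of Theorem 5 and Proposition 19 count each arithmetic inference as one step, whatever its actual cost.

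Two questions remain open. The first is whether the lower bounds for arrays persist when a refutation may introduce equalities between reads, or new $\mathtt{store}$ terms. The second is whether a solver can exploit Proposition 19, keeping the small instantiation of [5] and introducing the terms $\mathrm{up}(t)$ only when it learns clauses.
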